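# Pricing Online Learners in Non-Monotone Games with Coupled Constraints: Sharp Rates with and without Rebates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for steering learning agents by congestion prices usually assume a monotone game. We consider Lipschitz games with $R$ strictly feasible affine resource constraints that are only *load-monotone*, meaning strongly monotone up to a quadratic term in the loads. The class includes atomic splittable congestion games with smooth, convex, player-specific costs of positive slope. Prices may depend on the observed loads only. Fix $R$, and let the agents run projected gradient ascent with sub-Gaussian noise and a suitable constant step size. We show that non-negative prices reach an $\varepsilon$-approximate variational Nash equilibrium in $\tilde O(\varepsilon^{-(R+2)})$ rounds. For constant or polynomially decaying step sizes, no policy with non-negative prices has a smaller exponent. If prices may be negative, $\tilde O(\varepsilon^{-(R+1)})$ rounds suffice, and no stochastic first-order method has a smaller exponent. Finally, consider mirror ascent agents with a known regularizer satisfying reciprocity, known square-summable but non-summable step sizes, and noise of bounded variance. For these agents, non-negative prices give almost sure convergence of the actual play to the set of equilibria.

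## I. Introduction

Road networks, power grids, and data networks are shared by self-interested users who adapt to what they observe. The operator cannot rewrite their learning rules and rarely knows their preferences. It can measure the load on each resource and post a price for it.

*Monotonicity:* Tampubolon and Boche [1] study this situation for noisy mirror ascent agents. They propose prices that lead the agents to an equilibrium respecting the capacities, provided that the game is strictly monotone. However, sharing resources does not make a game monotone. Atomic splittable congestion games are guaranteed to be monotone only for restricted classes of costs, and outside these classes natural dynamics can have unstable equilibria [2]. With player-specific affine costs, even computing an equilibrium is PPAD-complete [3].

*Tolls and Rebates:* The prices in [1] are non-negative, and we call such prices *tolls*. A toll can deter the use of a resource but cannot encourage it. Negative prices, or *rebates*, remove this restriction. We will see that the difference changes the achievable rate.

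*Problem Description:* Can prices computed from loads alone lead unmodified learners to an equilibrium of a non-monotone game? If so, how long does this take?

*Our Contributions:* We answer both questions for load-monotone games with affine constraints (Assumptions 1 and 2). Our constants depend on the number $R$ of resources and on a known regularity bound $L$. They have no further dependence on the number of agents or their dimensions. For projected gradient agents with sub-Gaussian noise, we prove the following.

- With a constant step size tuned to $\varepsilon$, tolls reach error $\varepsilon$ in $O(\varepsilon^{-(R+2)}\ln^2(1/\varepsilon))$ rounds (Theorem 4).
- For step sizes $\gamma(n+1)^{-p}$ with $\gamma\le1/2$ and fixed $p\in[0,1)$, every toll policy needs $\Omega(\varepsilon^{-(R+2)})$ rounds, even if it knows the game (Theorem 7).
- With rebates and a tuned constant step size, $O(\varepsilon^{-(R+1)}\ln^3(1/\varepsilon))$ rounds suffice (Theorem 5).
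- Every method based on noisy gradients needs $\varepsilon^{-(R+1)+o(1)}$ rounds, even if it dictates all actions (Theorem 8).

The lower bounds are worst-case bounds and assume $L\ge10\sqrt R$. Thus, in the exponent, forbidding rebates costs as much as one additional resource, and prices with rebates are as effective as full control of the agents.

We also treat the mirror ascent agents of [1], under the reciprocity and step-size summability conditions used there and with noise of bounded variance. Tolls adapted to their regularizer and step sizes yield almost sure convergence (Theorem 12).

### Relation to Prior Works

*a) Control of Monotone Games:* Mirror ascent in games is analyzed in [4], and [1] adds coupled constraints. Chandak, Bistritz, and Bambos [5] steer noisy projected gradient agents with signed prices and load feedback in strongly monotone games. The equilibrium seeking methods of [6], [7], [8] also assume some form of monotonicity.

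*b) Beyond Monotonicity:* The method of [9] uses personalized incentives and a potential function. The method of [10] steers no-regret learners in unknown finite games to a correlated solution concept, using individual observations, signals, and payments. Searching over the aggregate of a known game goes back to [11], [12]. Our operator knows no utilities and acts only through anonymous prices.

*c) Augmentation and Continuation:* Making an operator monotone by a quadratic term is Rockafellar's elicitation of monotonicity [13]. Following unstable equilibria under stabilizing feedback is known as control-based continuation [14]. We combine these ideas with Browder's theorem [15] and, in Theorem 12, with refining meshes in the spirit of Eaves [16].

*d) Complexity of Fixed Points:* With exact evaluations, approximate Brouwer fixed points in fixed dimension $d\ge2$ require $\Theta(\varepsilon^{-(d-1)})$ queries [17], [18], [19]. Theorem 5 uses a parity version of the divide-and-conquer method of [18]. The exact lower bounds do not show that noise costs a further factor $\varepsilon^{-2}$. To prove this, we adapt the edge deletion and oblivious routing ideas of Göös and Rubinstein [20] to a grid of fixed dimension. Our hard games are variants of imitation games [21].

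### Paper Organization

Section II gives the model and Section III the pricing method. Sections IV and V prove the upper and lower bounds. Section VI treats mirror ascent. The appendix states the classical results that we use.

### Basic Notations

We write $[R]=\{1,\dots,R\}$. The norm $\|\cdot\|$ is Euclidean, $\Pi$ is the Euclidean projection, and $\mathbf 1$ is the all-ones vector. Vector inequalities hold entrywise. We set $\chi(s)=\max\{-1,\min\{s,1\}\}$. Unless stated otherwise, the positive constants $c,C$ and the meaning of "small" depend only on $R$ and $L$. The constants may change from line to line.

## II. Model Description and Preliminaries

### A. Games with Coupled Constraints

Agent $i\in[N]$ chooses $x^{(i)}$ in a compact convex subset $\mathcal X_i$ of a Euclidean space. Her utility $u_i$ is concave and differentiable in $x^{(i)}$. Let $\mathcal X=\prod_i\mathcal X_i$ and $v=(\nabla_{x^{(i)}}u_i)_i$. The vector of excess loads is $g(x)=Ax-b\in\mathbb R^R$, and the feasible set is $\mathcal Q=\{x\in\mathcal X:g(x)\le0\}$.

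**Assumption 1 (Regularity):** For a constant $L\ge1$, the map $v$ is $L$-Lipschitz. The quantities $\operatorname{diam}\mathcal X$, $\|A\|$, $\sup_{\mathcal X}\|v\|$, and $\sup_{\mathcal X}\|g\|$ are at most $L$. Some $x^\circ\in\mathcal X$ satisfies $g(x^\circ)\le-\mathbf 1/L$.

We measure the error of a profile by the $C$-Lipschitz function
$$\operatorname{Err}(x)=\max\Big\{0,\ \max_r g_r(x),\ \max_{u\in\mathcal Q}\langle v(x),u-x\rangle\Big\}.$$
Its zeros are the *variational Nash equilibria*. By concavity, $\operatorname{Err}(x)$ bounds the gain from any feasible unilateral deviation. A pair $(x,\lambda)$ is a *KKT pair* if $x\in\mathcal Q$, $\lambda\ge0$, $\langle\lambda,g(x)\rangle=0$, and $\langle v(x)-A^{\mathsf T}\lambda,u-x\rangle\le0$ for all $u\in\mathcal X$. In that case $\operatorname{Err}(x)=0$.

### B. Load Monotonicity

**Assumption 2 (Load Monotonicity):** With $\mu=1/L$ and $\rho=L$, all $x,x'\in\mathcal X$ satisfy
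$$\langle v(x)-v(x'),x-x'\rangle\le-\mu\|x-x'\|^2+\rho\|A(x-x')\|^2.\tag{1}$$

We denote by $\mathcal G(R,L)$ the class of games satisfying Assumptions 1 and 2.

**Proposition 1:** *Let $v(x)=w(x,Ax)$. Suppose that $w$ is $\beta$-Lipschitz in its second argument, and that for some $\nu>0$,*
$$\langle w(x,z)-w(x',z),x-x'\rangle\le-2\nu\|x-x'\|^2\qquad(x,x'\in\mathcal X,\ z\in A\mathcal X).$$
*Then (1) holds whenever $L\ge\max\{1/\nu,\beta^2/(4\nu)\}$.*

*Proof:* With $d=x-x'$, the left side of (1) is at most
$$-2\nu\|d\|^2+\beta\|Ad\|\|d\|\le-\nu\|d\|^2+\tfrac{\beta^2}{4\nu}\|Ad\|^2.\qquad∎$$

In an atomic splittable congestion game, agent $i$ chooses $x^{(i)}\ge0$ and pays $\sum_r x_r^{(i)}c_{i,r}(z_r)$, where $z=\sum_i x^{(i)}$. If the costs are convex and $C^2$ with positive derivatives, Proposition 1 applies with $w_{i,r}=-c_{i,r}(z_r)-x^{(i)}_rc'_{i,r}(z_r)$. Moreover, if $A$ is injective, every Lipschitz game satisfies (1) for some $L$.

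**Remark 1:** Prices that react only to overload need not stabilize such games. Let two agents choose $x,y$ in the unit disc, with $v=(y-x,\ x+Jx-y)$, where $J$ is the rotation by $90^\circ$. This game satisfies (1) for the load $x+y$. If the capacities never bind, the prices of [1], started at zero, remain zero. The unique equilibrium is the origin. It is linearly unstable for the gradient flow, because $-1+\sqrt{1+\mathrm i}$ is an eigenvalue with positive real part.

### C. Learning Agents

In round $n$ the agents play $X_n$ and face prices $\Lambda_n\in\mathbb R^R$. Each agent observes her block of $v(X_n)+M_{n+1}$, where $(M_n)$ is a martingale difference sequence for a filtration $(\mathcal F_n)$ containing the history. *Projected gradient agents* update by
$$X_{n+1}=\Pi_{\mathcal X}\big(X_n+\gamma_n[v(X_n)+M_{n+1}-A^{\mathsf T}\Lambda_n]\big).\tag{2}$$
*Mirror ascent agents*, as in [1], update by
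$$Y_{n+1}=Y_n+\gamma_n[v(X_n)+M_{n+1}-A^{\mathsf T}\Lambda_n],\qquad X_n=\Phi(Y_n).\tag{3}$$
Here $\Phi(y)=\arg\max_{x\in\mathcal X}\{\langle y,x\rangle-\psi(x)\}$, and the regularizer $\psi=\sum_i\psi_i(x^{(i)})$ is continuous and $K$-strongly convex. Both updates separate across agents. We call the noise *sub-Gaussian* if $\mathbb E[\exp(\|M_{n+1}\|^2/L^2)\mid\mathcal F_n]\le2$ for all $n$.

A policy is *load-based* if $\Lambda_n$ is a function of $g(X_{-1}),\dots,g(X_{n-1})$, where $X_{-1}:=X_0$. It is a *toll policy* if always $\Lambda_n\ge0$.

## III. Stabilized Price Search

Time is divided into epochs. During an epoch a *base price* $\theta\in\mathbb R^R$ is fixed, and the resources post
$$\Lambda_n=\theta+\rho\,g(X_{n-1}).\tag{4}$$
A toll policy posts the positive part of (4). If this differs from (4), we call the round *clipped*.

Apart from the delay, unclipped prices replace $v$ by
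$$v_\theta(x)=v(x)-A^{\mathsf T}(\theta+\rho g(x)),$$
which is $\mu$-strongly monotone by (1). Hence there is a unique $x(\theta)\in\mathcal X$ with $\langle v_\theta(x(\theta)),u-x(\theta)\rangle\le0$ for all $u\in\mathcal X$. Put
$$z(\theta)=g(x(\theta)),\qquad\lambda(\theta)=\theta+\rho z(\theta),\qquad\operatorname{res}(\lambda,z)=\max_r|\min\{\lambda_r,-z_r\}|.$$
We seek a base price for which $\operatorname{res}(\theta):=\operatorname{res}(\lambda(\theta),z(\theta))$ is small. The *reading* of an epoch with last round $n$ is $(\hat\lambda,\hat z)=(\theta+\rho g(X_n),g(X_n))$.

We fix the following objects:
$$t_*=L^2,\qquad\theta^\circ=2t_*\mathbf 1,\qquad B=L(1+L^2+L^3+2\sqrt RL^3),$$
$$\Delta=\{y\ge0:\|y\|_1\le B\},\qquad\Theta=[0,B+2t_*]^R.$$
If $\theta\ge\theta^\circ$, then (4) is at least $t_*\mathbf 1$ whatever the agents do.

**Lemma 2:** *For $\theta,\theta'\in\Theta$ and $x\in\mathcal X$:*

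1. *$\langle v_\theta(x),x-x(\theta)\rangle\le-\mu\|x-x(\theta)\|^2$ and $\|x(\theta)-x(\theta')\|\le L^2\|\theta-\theta'\|$.*
2. *The pair $(\theta+\rho g(x),g(x))$ is within $C(\|\theta-\theta'\|+\|x-x(\theta')\|)$ of $(\lambda(\theta'),z(\theta'))$.*
3. *$\operatorname{Err}(x)\le C(\operatorname{res}(\theta)+\|x-x(\theta)\|)$.*
4. *$\langle\lambda(\theta),z(\theta)\rangle\le-\mu\|\theta\|_1+L^2+L^3$.*

*Proof:* The first inequality follows from strong monotonicity. For $d=x(\theta)-x(\theta')$, adding the two variational inequalities gives $\mu\|d\|^2\le L\|\theta-\theta'\|\|d\|$. This proves 1), and 2) is immediate. Next, with $\lambda=\lambda(\theta)$ and $z=z(\theta)$, the definition of $x(\theta)$ says
$$\langle v(x(\theta)),u-x(\theta)\rangle\le\langle\lambda,g(u)-z\rangle\qquad(u\in\mathcal X).\tag{5}$$
For $\delta=\operatorname{res}(\theta)$ we have $\lambda\ge-\delta\mathbf 1$, $z\le\delta\mathbf 1$, and $|\lambda_rz_r|\le C\delta$. Thus the right side of (5) is at most $C\delta$ on $\mathcal Q$, which gives 3). For 4), take $u=x^\circ$ in (5) and use $\langle\lambda,g(x^\circ)\rangle\le-\mu\|\theta\|_1+\rho L^2$. ∎

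Clipping may destroy monotonicity, so a toll policy should stay where $\lambda(\theta)$ is positive. The next lemma shows that a solution can be approached from $\theta^\circ$ within this region.

**Lemma 3:** *There is a connected set $\mathcal P\subset\Theta\times[0,t_*]$ that contains $(\theta^\circ,t_*)$ and a point with $t=0$, such that*
$$\lambda(\theta)\ge t\mathbf 1\quad\text{and}\quad\operatorname{res}(\theta)\le2t\qquad\text{for all }(\theta,t)\in\mathcal P.\tag{6}$$

*Proof:* For $t\in[0,t_*]$ and $y\in\Delta$, evaluate $\lambda,z$ at $\theta=2t\mathbf 1+y$ and set
$$q_r(t,y)=(\lambda_r-2t)z_r=(y_r+\rho z_r)z_r.$$
By Lemma 2.4 and the choice of $B$,
$$\textstyle\sum_rq_r(t,y)\le-1\qquad\text{if }\|y\|_1=B.\tag{7}$$
Suppose that $y=\Pi_\Delta(y+q(t,y))$, that is, $\langle q,y'-y\rangle\le0$ for all $y'\in\Delta$. If $y_r>0$, this coordinate can be decreased, so $q_r\ge0$. If $y_r=0$, then $q_r=\rho z_r^2\ge0$. By (7), $\|y\|_1<B$. Every coordinate can therefore be increased, and so $q=0$.

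For each $r$ it follows that either $z_r=0$ and $\lambda_r\ge2t$, or $\lambda_r=2t$ and $z_r=-y_r/\rho\le0$. Hence (6) holds at every such fixed point. Browder's theorem (Fact A) gives a connected set of these fixed points that meets every $t\in[0,t_*]$.

Join one of its points $(\theta,t_*)$ to $(\theta^\circ,t_*)$ by a segment. Base prices on the segment are at least $\theta^\circ$. There, $\lambda\ge t_*\mathbf 1$ and $\operatorname{res}\le L\le2t_*$. ∎

The set $\mathcal P$ is unknown, so we explore by depth-first search.

> **Algorithm 1: Stabilized Price Search with Tolls**
>
> **Require:** A locally finite graph whose nodes carry base prices, a root with base price $\theta^\circ$, and a test on readings. Start at the root.
>
> **For** each epoch:
> 1. Post the positive part of (4), using the base price of the current node.
> 2. On the first visit to a node, declare it *open* if the reading passes the test.
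> 3. If the node is open and has an unvisited neighbor, move to one. Otherwise, return to the node from which it was first entered. If there is no such node, the search is *exhausted*.

Every move follows an edge with an open endpoint, and each edge is used at most twice.

**Remark 2 (Decentralization):** Each resource computes (4) from its own load. All our tests are coordinatewise. It therefore suffices that each resource broadcasts two bits per epoch, after which all resources can determine the next node.

## IV. Finite-Time Analysis

In this section the agents follow (2) with sub-Gaussian noise, from an arbitrary initial profile.

**Theorem 4 (Tolls):** *For every small $\varepsilon>0$ there are a constant step size, a load-based toll policy, and*
$$T\le C\varepsilon^{-(R+2)}\ln^2(1/\varepsilon),$$
*all depending only on $R,L,\varepsilon$, with the following property. In every game of $\mathcal G(R,L)$, with probability at least $1-\varepsilon$, we have $\operatorname{Err}(X_n)\le\varepsilon$ for all $T\le n\le2T$.*

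**Theorem 5 (Rebates):** *If prices may be negative, the same conclusion holds with*
$$T\le C\varepsilon^{-(R+1)}\ln^3(1/\varepsilon).$$

### A. Control over Noise

For a small accuracy $h$ and a sufficiently small constant $c_0$, set
$$\ell=(R+5)\ln(1/h),\qquad\gamma=\frac{c_0h^2}{\ell},\qquad\tau=1+\Big\lceil\frac{\ln(2L^2/h^2)}{\mu\gamma}\Big\rceil.$$
We use the step size $\gamma$ and epochs of length $\tau\le Ch^{-2}\ln^2(1/h)$. Base prices lie in $\Theta$ and depend only on the past.

**Lemma 6:** *With probability at least $1-h$, the following holds for all $n\le h^{-(R+3)}$. Suppose that an epoch with base price $\theta$ starts in round $m$, that $m\le n\le m+\tau$, and that rounds $m,\dots,n-1$ are unclipped. Then*
$$\|X_n-x(\theta)\|\le\|X_m-x(\theta)\|+h.$$
*If moreover $n\ge m+\tau-1$, then $\|X_n-x(\theta)\|\le h$.*

*Proof:* Put $e_k=\|X_k-x(\theta)\|^2$ and
$$\xi_k=2\gamma\langle M_{k+1},X_k-x(\theta)\rangle-\mu\gamma e_k.$$
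By Fact D, for $0\le s\le c/\gamma$,
$$\mathbb E[\exp(s\xi_k)\mid\mathcal F_k]\le\exp(Cs^2\gamma^2e_k-s\mu\gamma e_k)\le1.$$
Apply this with $s=(c/\gamma)(1-\mu\gamma)^{n-1-k}$ and use Markov's inequality. For each $n$, except with probability $e^{-\ell}$,
$$\sum_{k=m}^{n-1}(1-\mu\gamma)^{n-1-k}\xi_k\le C\gamma\ell.$$
Also, $\|M_n\|^2\le L^2\ell$ except with probability $2e^{-\ell}$. The total failure probability is at most $3h^2\le h$.

On the remaining event, $\|X_k-X_{k-1}\|\le C\gamma\sqrt\ell$. In an unclipped round,
$$v(X_k)-A^{\mathsf T}\Lambda_k=v_\theta(X_k)+\rho A^{\mathsf T}A(X_k-X_{k-1}).\tag{8}$$
Non-expansiveness of the projection and Lemma 2.1 now give
$$e_{k+1}\le(1-\mu\gamma)e_k+\xi_k+C\gamma^2\ell.$$
Hence $e_n\le(1-\mu\gamma)^{n-m}e_m+C\gamma\ell$. Choose $c_0$ so that the last term is at most $h^2/2$. Both claims follow, since $e_m\le L^2$. ∎

### B. Search with Tolls

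*Proof of Theorem 4:* Take an $h$-net $\mathcal N$ of $\Theta$ with $\theta^\circ\in\mathcal N$ and $|\mathcal N|\le Ch^{-R}$. Join nodes at distance at most $3h$. Let $\eta=C_1h\ge h$, with $C_1$ so large that the bound in Lemma 2.2 is at most $\eta$ whenever $\|\theta-\theta'\|\le3h$ and $\|x-x(\theta')\|\le8L^2h$.

Run Algorithm 1 with the test $\hat\lambda\ge2\eta\mathbf 1$. As soon as an open node has $\operatorname{res}(\hat\lambda,\hat z)\le9\eta$, keep its base price for all later epochs. Set $T=2|\mathcal N|\tau$. Then $2T\le h^{-(R+3)}$ for small $h$, and we work on the event of Lemma 6.

*No round is clipped.* This is clear in the first epoch. Consider a later epoch starting in round $m$, with base price $\theta$, and assume that there was no earlier clipping. Either its node or the preceding node is already open. Call that node $\theta'$. Its reading was accurate to $\eta$, so $\lambda(\theta')\ge\eta\mathbf 1$.

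By Lemmas 6 and 2.1, both $X_{m-1}$ and $X_m$ are within $h+3L^2h$ of $x(\theta)$. As long as no round is clipped, the subsequent actions stay within $2h+3L^2h$ of $x(\theta)$, and hence within $8L^2h$ of $x(\theta')$. The next price (4) is then at least $\lambda(\theta')-\eta\mathbf 1\ge0$. Induction over the rounds proves the claim.

*The search succeeds.* Since $\mathcal P$ is connected, it contains a finite chain with steps of length at most $h$ from $(\theta^\circ,t_*)$ to a point with $t=0$. Cut the chain just before $t$ first falls below $3\eta$. Its last point then has $t\le4\eta$.

Rounding the base prices to $\mathcal N$ gives a walk from the root. A reading at a node of this walk is within $\eta$ of the pair $(\lambda,z)$ at the corresponding chain point. By (6), each node of the walk is declared open when visited, and the last one satisfies the stopping rule. The search therefore stops before it is exhausted, within $2|\mathcal N|$ epochs.

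The final base price has $\operatorname{res}(\theta)\le10\eta$, and later actions stay within $2h$ of $x(\theta)$. Lemma 2.3 gives $\operatorname{Err}(X_n)\le Ch$. Take $h=c\varepsilon$. ∎

### C. Search with Rebates

With rebates nothing is clipped, so the base price can jump freely.

*Proof of Theorem 5:* Let $h=B/m$, where $m$ is a power of two, and work on the event of Lemma 6. In the coordinates $s_j=(\theta_1+\dots+\theta_j)/h$, the simplex $\Delta$ is $\{0\le s_1\le\dots\le s_R\le m\}$. The hyperplanes $s_j\in\mathbb Z$ and $s_j-s_k\in\mathbb Z$ give its standard triangulation, whose simplices have diameter at most $Ch$ in the original coordinates.

To label a vertex $\theta$, run one epoch with this base price. The reading is accurate to $Ch$. Assign the smallest $r$ with $\hat\lambda_r>0>\hat z_r$, or the label $0$ if there is none. Each vertex is labeled at most once. For the analysis, give all vertices that are never queried the label of their exact reading.

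If $\theta_r=0$, then $\hat\lambda_r=\rho\hat z_r$, so the label is not $r$. If $\|\theta\|_1=B$, then (7) with $t=0$ gives $\hat\lambda_r\hat z_r<0$ for some $r$. Since $\hat\lambda_r\ge\rho\hat z_r$, this means $\hat\lambda_r>0>\hat z_r$, so the label is not $0$. By Sperner's lemma (Fact B), the number of simplices carrying all labels is odd.

Let $P$ be a dyadic cube of side $k$ in the $s$-coordinates. The number of fully labeled simplices in $P\cap\Delta$ has the same parity as the number of its boundary facets labeled $\{1,\dots,R\}$, because interior facets are counted twice. The boundary lies in at most $3R+1$ hyperplanes, so $Ck^{R-1}$ labels determine this parity.

Start with $[0,m]^R$, and repeatedly pass to a dyadic subcube with odd parity. This finds a fully labeled simplex within $C(m^{R-1}+\ln m)$ epochs.

For each $r$, the quantity $\min\{\hat\lambda_r,-\hat z_r\}$ is positive at the vertex labeled $r$ and non-positive at the vertex labeled $0$. Thus $\operatorname{res}\le Ch$ at every vertex of this simplex. Keep one of them as the base price. After one more epoch, $\operatorname{Err}(X_n)\le Ch$. Choose $m$ of order $1/\varepsilon$. ∎

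## V. Optimality of the Rates

Throughout this section, $L\ge10\sqrt R$.

**Theorem 7 (Tolls):** *Fix $p\in[0,1)$, and let $\varepsilon$ be small in terms of $R$ and $p$. Let the agents follow (2) with $\gamma_n=\gamma(n+1)^{-p}$, where $\gamma\in(0,1/2]$ may depend on $\varepsilon$. Suppose that for every game in $\mathcal G(R,L)$, every initial profile, and every sub-Gaussian noise, some toll policy achieves $\mathbb P(\operatorname{Err}(X_T)\le\varepsilon)\ge2/3$. Then*
$$T\ge c(1-p)\,\varepsilon^{-(R+2)}.$$
*The policy may know the game and observe all actions.*

A *first-order method* knows $\mathcal X,A,b$. It chooses each $X_n$ as a possibly randomized function of the earlier observations $v(X_k)+M_{k+1}$. This includes (2) and (3) under any load-based policy.

**Theorem 8 (All Methods):** *Fix $\alpha\in(0,1)$, and let $\varepsilon$ be small in terms of $R$ and $\alpha$. Suppose that a first-order method achieves $\mathbb P(\operatorname{Err}(X_T)\le\varepsilon)\ge2/3$ in all games of $\mathcal G(R,L)$ with $2R$ scalar agents and independent standard Gaussian noise. Then*
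$$T\ge c(R,\alpha)\,\varepsilon^{-(R+1-\alpha)}.$$

This Gaussian noise is sub-Gaussian in our sense, because $(1-2/L^2)^{-R}\le2$.

### A. From Vector Fields to Games

Let $I=[-1,2]$, and let $f:I^R\to[-1,1]^R$ be $1$-Lipschitz. In the game $\Gamma_f$, resource $r$ is used by two agents with actions $x_r,y_r\in I$, and
$$v(x,y)=(y-x,\ x-y+f(y)),\qquad g(x,y)=x+y-5\cdot\mathbf 1.$$
Each component of $v$ is non-increasing in the agent's own action. Integrating it gives a concave utility.

**Lemma 9:** *We have $\Gamma_f\in\mathcal G(R,L)$. If $y_r+\operatorname{sgn}f_r(y)\in I$, then $\operatorname{Err}(x,y)\ge|f_r(y)|/2$.*

*Proof:* For increments $(d,d')$ of $(x,y)$, the left side of (1) is at most
$$-\|d-d'\|^2+\|d'\|^2\le\|d+d'\|^2-\|d\|^2-\|d'\|^2.$$
Assumption 1 is immediate, and $\mathcal Q=\mathcal X$.

Suppose that $f_r(y)>0$. The gradients of the two agents on resource $r$ sum to $f_r(y)$, so one of them is at least $f_r(y)/2$. If it is that of $y_r$, raise $y_r$ by one. Otherwise $x_r<y_r$, and we can raise $x_r$ by one. The case $f_r(y)<0$ is symmetric. ∎

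### B. A Counter That Tolls Cannot Advance

We construct a field in which one coordinate can advance only after the preceding coordinate has been reset and has climbed again. Let $0<\gamma_n\le1$. A sequence $(s_n)$ is *admissible* for a field $G$ if, in round $n$, each coordinate rises by at most $\gamma_n$, and coordinate $r$ does not rise when $G_r(s_n)=-1$. Coordinates may fall arbitrarily. The *duration* of a sequence is the sum of its step sizes.

**Lemma 10:** *Let $m\ge1$ be an integer and $\bar m=12m+2$. For each $k$ there is a field $G^k:\mathbb R^k\to[-1,1]^k$, with Lipschitz constant depending only on $k$, such that:*

1. *$G^k_r(s)\ge\chi(-s_r)$, and $G^k_r(s)=-1$ if $s_r\ge\bar m+2$.*
2. *$\|G^k(s)\|_\infty=1$ if $s_k\le\bar m$.*
3. *Every admissible sequence from $\{s_k\le3\}$ to $\{s_k\ge\bar m-2\}$ has duration at least $m^k$.*

*Proof:* The field $G^1(t)=\chi(\bar m+1-t)$ has these properties. For the induction step, define two families of gates,
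$$J_0=\bigcup_{j=0}^{m-1}[12j+4,12j+5],\qquad J_1=J_0+6,$$
which are at distance $5$ from each other. Put
$$b_i(t)=\chi(\operatorname{dist}(t,J_i)-1),\qquad\beta(t)=\Pi_{[0,1]}(\operatorname{dist}(t,J_0)-2).$$
For $r\le k$, set
$$G_r^{k+1}(s,t)=\beta(t)G^k_r(s)+(1-\beta(t))\chi(-s_r).$$
Let the last component be
$$H(s_k,t)=\min\Big\{\max\{b_0(t),\chi(2-s_k)\},\ \max\{b_1(t),\chi(s_k-\bar m+1)\},\ \chi(\bar m+1-t)\Big\}.$$
The Lipschitz bound is clear. Property 1) follows because $H=1$ for $t\le1$ and $H=-1$ for $t\ge\bar m+2$.

For 2), let $t\le\bar m$.

- If $0<\beta(t)<1$, then $b_0=b_1=1$, so $H=1$.
- If $\beta(t)=0$, then $b_1=1$. Either $s_k\le1$ and $H=1$, or $s_k\ge1$ and $G_k^{k+1}=-1$.
- If $\beta(t)=1$, then $b_0=1$. Either $s_k\ge\bar m$ and $H=1$, or $\|G^k(s)\|_\infty=1$.

For 3), note that $G_r^k(s)=-1$ implies $G_r^{k+1}(s,t)=-1$ by 1). Hence the first $k$ coordinates of an admissible sequence for $G^{k+1}$ are admissible for $G^k$.

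For each gate, consider the first round in which $t$ moves above its upper end. Since $t$ rises by at most one, it starts that round inside the gate. Since it rises, $H>-1$. This forces $s_k<3$ at gates of $J_0$ and $s_k>\bar m-2$ at gates of $J_1$. The gates alternate, so there are $m$ non-overlapping stretches, each of duration at least $m^k$. ∎

*Proof of Theorem 7:* We use one game to bound the sum of the step sizes from below, and another to bound the last step size from above.

Put $h=1/(\bar m+2)$ and $f(y)=aG^R(y/h)$, where $a=ch\le2h/3$ makes $f$ $1$-Lipschitz. Choose $m$ of order $1/\varepsilon$ with $a/2>\varepsilon$. Run $\Gamma_f$ without noise from $x=y=0$.

Both agents on resource $r$ pay the same toll. Since the projection is non-expansive, $d_n=x_{n,r}-y_{n,r}$ satisfies
$$|d_{n+1}|\le(1-2\gamma_n)|d_n|+\gamma_na.$$
Hence $|d_n|\le a/2$ for all $n$. As tolls are non-negative,
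$$y_{n+1,r}\le y_{n,r}+\gamma_n\max\{0,\ f_r(y_n)+a/2\}.$$
Thus $(y_n/h)$ is admissible for $G^R$ under every toll policy.

By Lemma 10.1, $f_r(y)>0$ implies $y_r<1$, and $f_r(y)<0$ implies $y_r>0$. Lemmas 9 and 10.2 therefore give $\operatorname{Err}>\varepsilon$ while $y_R/h\le\bar m$. With $\delta=\gamma_{T-1}$, Lemma 10.3 yields
$$c\,\varepsilon^{-R}\le m^R\le\sum_{n<T}\gamma_n\le\frac{T\delta}{1-p}.\tag{9}$$

Next take one agent with $\mathcal X=[-1,1]$, $v(x)=-x$, $A=0$, $b=\mathbf 1$, and standard Gaussian noise. Here $\operatorname{Err}(x)\ge|x|$ and
$$X_{n+1}=\chi\big((1-\gamma_n)X_n+\gamma_nM_{n+1}\big).$$
The last step alone gives $\mathbb P(|X_T|\le\varepsilon)\le\varepsilon/\delta$, so $\delta\le2\varepsilon$.

Let $k=\lfloor1/(4\delta)\rfloor$. By (9), $k\le T/2$, so the last $k$ step sizes lie in $[\delta,2\delta]$. Any product of factors $1-\gamma_n$ over these rounds is at least $1/2$.

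If the projection is inactive in all these rounds, $X_T$ coincides with the unprojected continuation from $X_{T-k}$. That continuation is conditionally Gaussian with variance at least $k\delta^2/4\ge\delta/32$. Otherwise, start from the last active projection, after which the action is $\pm1$. Then $|X_T|\le\varepsilon$ requires a centered Gaussian of variance at most $\delta$ to have modulus at least $1/4$. Therefore
$$\tfrac23\le C\varepsilon/\sqrt\delta+2k\,e^{-1/(32\delta)}.$$
The last term tends to zero with $\varepsilon$. Hence $\delta\le C\varepsilon^2$, and (9) completes the proof. ∎

### C. Hiding an Equilibrium in Noise

Let $R\ge2$. Divide $[0,m]^R$ into unit cells, and let $c_0=[m-1,m]^R$. The *block* of $c_0$ is $[m-1,m+2]^R$. The block of any other cell is the cell itself. Given an integer flow between cells that share a facet, the *charge* of a cell is its net inflow, plus one if the cell is $c_0$.

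**Lemma 11:** *Fix $\kappa$. To each integer flow $\varphi$ of magnitude at most $\kappa$ across every facet, one can assign a $C(R,\kappa)$-Lipschitz field $G_\varphi:\mathbb R^R\to[-1,1]^R$ such that:*

1. *Outside the blocks, $G_\varphi$ equals $G^\circ(s):=(\chi(m+1-s_r))_r$.*
2. *$\|G_\varphi\|_\infty=1$ outside the blocks of cells with non-zero charge.*
3. *On a given block, $G_\varphi$ depends only on the flow across the facets of its cell.*

*Proof:* Let $S$ be the unit sphere of $\|\cdot\|_\infty$. The field $G^\circ$ equals $\mathbf 1$ on $[0,m]^R$ and takes values in $S$ outside $(m,m+2)^R$. On the boundary of the block of $c_0$, it is homotopic without zeros to $s\mapsto(m+1)\mathbf 1-s$. Its degree there is $(-1)^R$.

For each direction $r$ and integer $|k|\le\kappa$, fix a Lipschitz map from a unit facet normal to that direction into $S$, equal to $\mathbf 1$ on the facet's boundary. Choose it to have degree $(-1)^Rk$ when the facet is oriented as part of the boundary of the cell on its positive side. Place this map on each facet crossed by net flow $k$ in direction $r$. Use $G^\circ$ at all other points outside the interiors of the blocks.

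The degree on the boundary of each block is now $(-1)^R$ times its charge. If the charge is zero, Fact C gives a Lipschitz extension into $S$. Otherwise take any Lipschitz extension into $[-1,1]^R$.

Up to translation, only finitely many boundary maps occur, and they do not depend on $m$. Fixing one extension for each gives 3) and a uniform Lipschitz constant. ∎

*Proof of Theorem 8:* For $R=1$, use $f_\pm(y)=\chi(\frac12\pm3\varepsilon-y)$. By Lemma 9, the two games have disjoint sets of profiles with $\operatorname{Err}\le\varepsilon$. The Kullback–Leibler divergence between their observation laws is at most $18\varepsilon^2T$. Pinsker's inequality gives $T\ge c\varepsilon^{-2}$.

Now let $R\ge2$. Constants may depend on $\alpha$, and $o(1)$ refers to $m\to\infty$.

*A random flow.* Let $J=\lfloor m^{R-1-\alpha}\rfloor$. Draw independent uniform cells $c_1,\dots,c_J$ and an independent uniform permutation $\pi$ of $\{0,\dots,J\}$. For $j\in[J]$, *wire $j$* is the unit flow from $c_{\pi(j)}$ to $c_j$ that corrects the coordinates in the order $1,\dots,R$. It is empty if $\pi(j)=j$.

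Let $\varphi$ be the sum of the wires, and let $\varphi^j$ be this sum without wire $j$. The charge of $\varphi$ is
$$\sum_{j=0}^J\mathbb 1_{c_j}-\sum_{j=1}^J\mathbb 1_{c_{\pi(j)}}=\mathbb 1_{c_{\pi(0)}}.$$

*Congestion.* Fix an integer $k>R/\alpha$ and put $\kappa=3k$. Let $\mathcal E$ be the event that every cell lies on at most $\kappa$ wires. A wire with independent uniform endpoints visits a given cell with probability at most $Rm^{1-R}$.

Given $\pi$, each wire shares an endpoint index with at most two others, and at most one wire uses the index $0$. Among any $3k+1$ non-empty wires, there are thus $k$ whose endpoints are all independent and uniform. A union bound gives
$$\mathbb P(\mathcal E^{c})\le m^R(JRm^{1-R})^k=o(1).$$

*The games.* Put $h=1/(m+2)$ and $f_\varphi(y)=aG_\varphi(y/h)$, where $a=ch$ makes these fields $1$-Lipschitz. For flows exceeding $\kappa$, put $f_\varphi=0$. Choose $m$ of order $1/\varepsilon$ with $a/2>\varepsilon$.

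The condition $y_r+\operatorname{sgn}f_r(y)\in I$ holds on $[0,1]^R$ trivially, and elsewhere by Lemma 11.1. By Lemmas 9 and 11.2, success in $\Gamma_{f_\varphi}$ on the event $\mathcal E$ implies the event
$$W=\{y_T/h\text{ lies in the block of }c_{\pi(0)}\}.$$

*Deleting a wire.* Suppose that the method is run in $\Gamma_{f_{\varphi^j}}$ instead. Exchanging the values $\pi(0)$ and $\pi(j)$ preserves both the law of $\pi$ and the flow $\varphi^j$. Hence $y_T/h$ is equally likely to lie in the block of $c_{\pi(0)}$ and in that of $c_{\pi(j)}$. These blocks intersect with probability at most $(3/m)^R$. In this experiment, $W$ therefore has probability at most $1/2+o(1)$.

*Comparing the experiments.* Fix the cells and the permutation so that $\mathcal E$ holds. Let $P$ and $P_j$ be the laws of the history under $\varphi$ and $\varphi^j$. By Lemma 11.3, the two fields differ only on blocks visited by wire $j$. Each point lies in at most $2^R$ blocks, so it is affected by at most $2^R\kappa$ values of $j$. The chain rule for Gaussian observations gives
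$$\sum_{j=1}^J\operatorname{KL}(P\|P_j)=\frac12\,\mathbb E_P\sum_{n<T}\sum_{j=1}^J\|f_\varphi(y_n)-f_{\varphi^j}(y_n)\|^2\le CTh^2.$$
Apply Pinsker's inequality, and average over $j$ and over the random flow. The success probability is at most
$$\tfrac12+o(1)+C\sqrt{Th^2/J}.$$
It can reach $2/3$ only if $T\ge cJh^{-2}\ge c\,\varepsilon^{-(R+1-\alpha)}$. ∎

**Remark 3 (Noisy Fixed Points):** The maps $y\mapsto y+f_\varphi(y)$ are $2$-Lipschitz self-maps of a cube. The proof therefore also shows that finding an $\varepsilon$-approximate Brouwer fixed point in fixed dimension $d\ge2$ requires $\varepsilon^{-(d+1)+o(1)}$ evaluations under Gaussian noise.

## VI. Convergence Analysis for Mirror Ascent

We return to the agents (3). Their Fenchel coupling is $F(p,y)=\psi(p)+\psi^*(y)-\langle y,p\rangle$. As in [1], we assume *reciprocity*: if $\Phi(y_n)\to p$, then $F(p,y_n)\to0$.

**Theorem 12:** *Let $\psi$ satisfy reciprocity, and let $\gamma_n>0$ satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. There is a load-based toll policy, depending only on $R,L,\psi$, and $(\gamma_n)$, with the following property. Take any game of $\mathcal G(R,L)$ on the domain of $\psi$, any $Y_0$, and any noise with $\sup_n\mathbb E\|M_n\|^2<\infty$. Then, almost surely, every limit point of the bounded sequence $(X_n,\Lambda_n)$ is a KKT pair.*

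*In particular, $X_n$ converges almost surely to the set of variational Nash equilibria, and to a single equilibrium if this set is finite.*

### A. Bound for the Fenchel Coupling

Let base prices lie in $\Theta$. Put $w_n=v_\theta(X_n)$ in an unclipped round with base price $\theta$, and $w_n=v(X_n)-A^{\mathsf T}\Lambda_n$ otherwise. Then $\|w_n\|\le C_0$ for a constant $C_0=C_0(R,L)$. By Fact E and (8), all $p\in\mathcal X$ and $m\le k\le n$ satisfy
$$F(p,Y_n)\le F(p,Y_k)+\sum_{l=k}^{n-1}\gamma_l\langle w_l,X_l-p\rangle+e_m,\tag{10}$$
where
$$e_m=\sup_{m\le k\le n,\ p\in\mathcal X}\Big|\sum_{l=k}^{n-1}\gamma_l\langle M_{l+1},X_l-p\rangle\Big|+\sum_{l\ge m}\Big(\frac{\gamma_l^2(C_0+\|M_{l+1}\|)^2}{2K}+C\gamma_l\|X_l-X_{l-1}\|\Big).$$
Apply Doob's inequality to $\sum\gamma_lM_{l+1}$ and $\sum\gamma_l\langle M_{l+1},X_l\rangle$, and use the Lipschitz continuity of $\Phi$. This gives $e_0<\infty$ almost surely and, for $m\ge1$,
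$$\mathbb E e_m\le C'(s_m+\sqrt{s_m}),\qquad s_m=\sum_{l\ge m-1}\gamma_l^2.\tag{11}$$
The constant $C'$ may depend on the instance.

**Lemma 13:** *For every $\delta>0$ there is $\omega=\omega(\delta)\in(0,\delta]$, depending only on $\delta,R,L,\psi$, with the following property. Let $\bar x\in\mathcal X$. Consider sequences with $X_l=\Phi(Y_l)$ that satisfy (10), with error at most $\omega$, on all subintervals of $[k,n]$. Suppose that $\|X_k-\bar x\|\le\omega$ and that, for $k\le l<n$,*
$$\gamma_l\le\omega,\qquad\|w_l\|\le C_0,\qquad\langle w_l,X_l-\bar x\rangle\le-\mu\|X_l-\bar x\|^2+\omega.$$
*Then $\|X_n-\bar x\|\le\delta$.*

*Proof:* Otherwise there are counterexamples with $\omega\to0$ and, by compactness, $\bar x\to p$. Put $a=K\delta^2/16$. Reciprocity gives $r>0$ such that $\|\Phi(y)-p\|<r$ implies $F(p,y)<a$.

For late counterexamples, $F(p,Y_k)<a$. Moreover, whenever $F(p,Y_l)\ge a$,
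$$\langle w_l,X_l-p\rangle\le-\mu r^2/4+\omega+C_0\|\bar x-p\|\le0.$$
Apply (10) from the last index at which $F(p,Y_l)<a$. This gives $F(p,Y_n)\le a+(C_0L+1)\omega\le2a$. By Fact E, $\|X_n-p\|\le\delta/2$, a contradiction. ∎

### B. Convergence Proof

*Proof of Theorem 12:* We run Algorithm 1 on an infinite graph of increasingly fine nets.

*The policy.* For $j\ge0$, put $t_j=2^{-j}t_*$ and $a_j=ct_j$, with $c$ fixed below. Choose a non-increasing positive sequence $\omega_j\le\min\{1,\omega(a_j)\}$, and put $h_j=\omega_{j+1}/(3L^2)$.

The nodes of *level* $j$ form a finite $h_j$-net of $\Theta$. The root is $\theta^\circ$ at level $0$. Nodes of levels $j,j'$ are adjacent if $|j-j'|\le1$ and their base prices differ by at most $3\max\{h_j,h_{j'}\}$. Thus every neighbor of a level-$j$ node is within $\omega_j/L^2$ of it. The test at level $j$ is
$$\hat\lambda\ge\tfrac14t_j\mathbf 1\quad\text{and}\quad\operatorname{res}(\hat\lambda,\hat z)\le3t_j.$$
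If an epoch contains a clipped round, or if the search is exhausted, restart at the root with empty memory.

Epoch $k$ starts in round $n_k$, where $n_0=0$. Write $S_n=\sum_{l<n}\gamma_l$. Choose the $n_k$ increasing so fast that, for $k\ge1$,
$$s_{n_k}\le4^{-k}\omega_k^2,\qquad S_{n_{k+1}}-S_{n_k}\ge k(1+S_{n_k})/\omega_k^2.\tag{12}$$
The node of epoch $k$ has level at most $k$.

*Tracking.* By (11), (12), and the Borel–Cantelli lemma, almost surely $e_{n_k}\le\omega_k$ for all large $k$. Fix such an outcome with $e_0<\infty$. By (10), $\sup_pF(p,Y_{n_k})=O(1+S_{n_k})$.

Suppose that epoch $k$ is unclipped and has base price $\theta$ at level $j$. Then (10) and Lemma 2.1 give
$$\sum_{n=n_k}^{n_{k+1}-1}\gamma_n\|X_n-x(\theta)\|^2=O(1+S_{n_k}).$$
By (12), once $k$ exceeds some finite $k_0$, the epoch contains a round with $\|X_n-x(\theta)\|\le\omega_k\le\omega_j$.

From that round on, Lemma 13 applies with $\bar x=x(\theta)$. It also applies during the next epoch if the search moves to a neighbor, because this changes $\langle w_l,X_l-\bar x\rangle$ by at most $\omega_j$. Hence, through these two epochs and as long as no round is clipped,
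$$\|X_n-x(\theta)\|\le a_j.\tag{13}$$
By Lemma 2, we can fix $c$ so small that the following holds. The readings and prices formed from such actions are within $t_j/16$ of the exact values at any base price within $a_j$ of $\theta$.

*There are finitely many restarts.* Suppose that a restart occurs after epoch $k_0$. The root epoch is unclipped. Consider inductively a move from a node of level $j$. One endpoint is open and has some level $j'\le j+1$. Its exact prices are at least $3t_{j'}/16\ge3t_j/32$. By (13), the prices of the next epoch differ from these by at most $t_j/16$, so they are positive. Thus no later round is clipped.

Given $j\ge1$, take a chain in $\mathcal P$ with steps at most $\min\{h_j,t_j/2\}$, from $(\theta^\circ,t_*)$ until $t\le t_j$ for the first time. Round each point with $t\in(t_i/2,t_i]$ to level $i$. This gives a walk from the root to level $j$. By (6) and the accuracy of the readings, each of its nodes is declared open when visited. Since $j$ is arbitrary, the search is never exhausted. Hence there is no further restart.

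*Convergence.* After the last restart, no round is clipped and each node is visited finitely often. Each level is finite, so the level $j_k$ of epoch $k$ tends to infinity. Each visited node is open or adjacent to an open node, and for large $k$ that open node was tested after $k_0$. The base prices $\theta_k$ therefore satisfy $\operatorname{res}(\theta_k)\le Ct_{j_k}\to0$.

By (13), $(X_n,\Lambda_n)-(x(\theta_k),\lambda(\theta_k))\to0$ uniformly over epoch $k+1$. Every limit point thus equals $(x(\theta),\lambda(\theta))$ for some $\theta$ with $\operatorname{res}(\theta)=0$, and so is a KKT pair.

Finally, $e_m\to0$ implies $\|X_{n+1}-X_n\|\to0$. The limit set of $(X_n)$ is therefore connected, and it is a single point if it is finite. ∎

## VII. Summary, Discussion, and Outlook

Prices based on loads alone can coordinate learners in games whose non-monotonicity passes through the loads. For projected gradient agents, the number of resources determines the best accuracy after $T$ rounds. It is $T^{-1/(R+2)+o(1)}$ with tolls, for the step sizes of Theorem 7, and $T^{-1/(R+1)+o(1)}$ with rebates.

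The results have several limits. The rates require a step size tuned to the target accuracy, and capacities may be exceeded during the search. Theorem 7 does not cover arbitrary step-size schedules. Theorem 12 uses a modulus obtained by compactness and gives no rate. We also leave open whether the few bits exchanged between the resources are necessary, and whether the loss $\alpha$ in Theorem 8 can be removed.

## Appendix

We collect the known results used above.

**Fact A (Browder [15]):** Let $D\subset\mathbb R^R$ be non-empty, compact, and convex, and let $H:[0,1]\times D\to D$ be continuous. Then $\{(t,y):H(t,y)=y\}$ has a connected subset whose projection onto the first coordinate is $[0,1]$.

**Fact B (Sperner [22]):** Number the facets of a triangulated $R$-simplex by $0,\dots,R$. Label the vertices by $0,\dots,R$ so that label $r$ never occurs on facet $r$. Then an odd number of simplices carry all labels.

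**Fact C (Hopf [23]):** For $R\ge2$, a continuous map of degree zero from the boundary of an $R$-cube to the sphere $S$ extends continuously to the cube, with values in $S$.

If the boundary map is Lipschitz, the extension can be chosen Lipschitz. Indeed, let $E$ be a continuous extension into $S$, and let $E_0$ be a Lipschitz extension into $\mathbb R^R$. Approximate $E-E_0$ uniformly by a Lipschitz map that vanishes on the boundary, add $E_0$, and normalize.

**Fact D ([24, Prop. 2.5.2]):** If $\mathbb EM=0$ and $\mathbb E\exp(\|M\|^2/L^2)\le2$, then $\mathbb E\exp\langle a,M\rangle\le\exp(CL^2\|a\|^2)$ for all $a$, with an absolute constant $C$.

**Fact E ([1], [4]):** The map $\Phi$ is $1/K$-Lipschitz, $F(p,y)\ge\frac K2\|\Phi(y)-p\|^2$, and
$$F(p,y')\le F(p,y)+\langle y'-y,\Phi(y)-p\rangle+\tfrac1{2K}\|y'-y\|^2.$$
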